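\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf A Parity Obstruction to Source Seeking with Application to 3D Helical Klinotaxis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a rigid body in $\R^n$ with one scalar sensor can seek a source by locally Lipschitz, time-invariant dynamic feedback. If $n$ is odd, the field is isotropic and the controller states lie in $\R^m$, then the closed loop is never ultimately bounded, whatever the actuation. For controller states in $N\times\R^m$, with $N$ a closed connected manifold and $m\geq1$, semi-global practical source seeking is possible if and only if $n$ is even or $N$ has Euler characteristic zero. In the latter case, every controllable kinematic vehicle achieves it as its turning radius is scaled to zero. In this sense a clock is necessary in space but not in the plane. We then study a clock-free model of sperm chemotaxis with one filter state, using an exact Lyapunov function. If the ratio of torsion to curvature increases with the filtered signal, sufficiently tight helices reach any given neighborhood of the source of a unimodal field, except from an exponentially small part of a compact set of initial states. Under global bounds on the derivatives of the field, they do so from almost every initial state.
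\end{abstract}

\section{Introduction}
Topological limits on feedback have been part of nonlinear control since Brockett's necessary condition for stabilization \cite{brockett}. Coron showed that time-periodic feedback overcomes this limit for controllable driftless systems \cite{coron92}, and Bhat and Bernstein described a global obstruction for rotational motion \cite{bhat}. For output feedback, Coron proved that no continuous time-invariant dynamic controller stabilizes $\dot x=u$ from the measurement $x^2$ \cite{coron94}. Brivadis, Gauthier, Sacchelli and Serres extended his index argument to $\dot x=Ax+bu$ with a radially symmetric output. They concluded that local asymptotic stabilization is impossible when $A$ is a fixed skew-symmetric matrix of odd size \cite[Section 3.1]{brivadis}. These last two results are the closest predecessors of the present work.

Source seeking developed along a separate line, with averaging as its main tool \cite{cochran,durr,suttner}. Here a vehicle that measures only the local strength of a signal is asked to come near its maximizer. In the plane, a unicycle does this by circling at a rate modulated by the derivative of the signal \cite{scheinker}, a law that needs no explicit function of time. Abdelgalil and Taha \cite{AT} pointed out that this law does not carry over directly to space. They added a sinusoidal roll and analyzed the result by recursive averaging. The spatial designs in \cite{cochran,AET} also use sinusoids. One reason is elementary: a steady rotation in odd dimension has an axis, as noted for a search problem in \cite[Section 9]{koch}. However, this observation does not apply to a feedback that is free to move the axis.

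Indeed, biology suggests that the sinusoid might be dispensable. Sea urchin sperm, which inspired \cite{AT}, swim along helices that bend toward the gradient, and the models of this behavior are autonomous \cite{crenshaw,FJ07,FJ09,AAT}. These models have been analyzed by perturbation expansions, quasi-steady approximations and simulation. Such analyses leave open whether any autonomous law can match the guarantee of \cite{AT}, and what can be guaranteed for the helical strategy itself.

In this paper we address both questions. Section II shows that, in odd dimension and in an isotropic field, no locally Lipschitz time-invariant controller with Euclidean states can even bring all trajectories into a bounded set. In contrast with \cite{coron94,brivadis}, the rotation is itself an arbitrary feedback, and no equilibrium is to be stabilized. Section III shows that the obstruction is sharp: with controller states in $N\times\R^m$, where $N$ is a closed connected manifold and $m\geq1$, semi-global practical source seeking is possible exactly when
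\begin{align}\label{eq:euler}
\chi(S^{n-1}\times N)=0,
\end{align}
where $\chi$ is the Euler characteristic. Section IV proves that a helical swimmer with one filter state fails to reach the source only from a small set of initial states, provided that its helix is tight and its ratio of torsion to curvature increases with the filtered signal. The feedback is not assumed to be weak.

\section{A Parity Obstruction}
Let $p\in\R^n$, $n\geq2$, be the position of the sensor on a rigid body, let $R\in\SO(n)$ be the attitude, and let $c:\R^n\to\R$ be the signal strength field. We study closed loops of the form
\begin{equation}\label{eq:loop}
\begin{gathered}
\dot p=R\,v(z,c(p)),\qquad \dot R=R\,\Omega(z,c(p)),\\
\dot z=g(z,c(p)),
\end{gathered}
\end{equation}
where $v\in\R^n$ and the skew-symmetric matrix $\Omega$ are the linear and angular velocities in the body frame.

\begin{asmp}\label{as:A}
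The controller is such that:
\begin{itemize}
\item[A1] $z=(\zeta,w)\in N\times\R^m$, where $m\geq0$ and $N$ is a compact connected smooth manifold without boundary, possibly a point;
\item[A2] $v$, $\Omega$ and $g$ are locally Lipschitz.
\end{itemize}
\end{asmp}

\begin{rem}
The state $z$ may contain body velocities and actuator states as well as filters and observers. Thus \eqref{eq:loop} includes vehicles with inertia, rate gyros and any number of actuators. A time-periodic law corresponds to $N=S^1$, for which $\chi(N)=0$. We call the loop \emph{clock-free} if $N$ is a point, in which case $\chi(N)=1$.
\end{rem}

The field is \emph{isotropic} if $c(p)=\phi(|p-p^*|)$ with $\phi$ locally Lipschitz on $[0,\infty)$. A \emph{cylinder} is a set of states of the form $\{|p-p^*|\leq r,\ w\in Q\}$, where $r>0$ and $Q\subset\R^m$ is compact and convex with nonempty interior. In the following theorem the controller may be designed with full knowledge of $\phi$.

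\begin{thm}\label{th:obs}
Let Assumption \ref{as:A} hold, let $n$ be odd, let $\chi(N)\neq0$, and let $c$ be isotropic.
\begin{itemize}
\item[(a)] There is no cylinder $\mathcal K$ and time $T>0$ such that all solutions starting in $\mathcal K$ exist on $[0,T]$ and lie in the interior of $\mathcal K$ at time $T$.
\item[(b)] Let $W\subset\R^m$ be closed and convex with nonempty interior, for instance $W=\R^m$. Suppose that all solutions with $w(0)\in W$ exist and satisfy $w(t)\in W$ for $t\geq0$. Then, for every $r>0$, one of them never enters the set $\{|p-p^*|<r,\ |w|<r\}$. In particular, if $W$ is bounded, then for every $r>0$ one of them satisfies $|p(t)-p^*|\geq r$ for all $t\geq0$.
\end{itemize}
\end{thm}

To prepare the proof, put $x=R^\top(p-p^*)$. Since $c$ is isotropic, $v$, $\Omega$ and $g$ may be regarded as continuous functions of $(z,s)$, where $s=|x|^2$. The pair $(x,z)$ then follows the locally Lipschitz vector field
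\begin{align}\label{eq:F}
F(x,z)=\big(v(z,|x|^2)-\Omega(z,|x|^2)x,\ g(z,|x|^2)\big).
\end{align}
Conversely, every trajectory of $F$ lifts to a solution of \eqref{eq:loop}. We write $\varphi_t$ for the flow of $F$. A cylinder corresponds to the set $K=\{|x|\leq r\}\times N\times Q$.

If $F$ has no zero on $\partial K$, its index $\ind(F,K)$ is defined. The index is invariant under homotopies with no zero on $\partial K$, and it equals the sum of the signs of $\det DF$ over the zeros in $K$ when these are nondegenerate.

\begin{lem}\label{le:index}
If $n$ is odd and a vector field of the form \eqref{eq:F} has no zero on $\partial K$, then $\ind(F,K)=0$.
\end{lem}
\begin{proof}
We compare the two vector fields
\begin{align*}
F_\pm=F\pm(\lambda x,0).
\end{align*}
Fix $\lambda>0$ so small that $F+(\lambda'x,0)$ has no zero on $\partial K$ for $|\lambda'|\leq\lambda$. Then $F_+$ and $F_-$ have the same index as $F$, and this remains true after small changes of $v,\Omega,g$. We may therefore take these functions to be smooth in $(z,s)$. Next, add to $v$ a small constant, and to $g$ a small linear combination of finitely many vector fields that span every tangent space of $N\times\R^m$. By Sard's theorem this can be done so that all zeros of $F_+$ are nondegenerate.

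The matrices $M_\pm=\pm\lambda I-\Omega$ are invertible because $\Omega$ is skew-symmetric. With $x_\pm(z,s)=-M_\pm^{-1}v$ we have
\begin{align*}
F_\pm=\big(M_\pm(x-x_\pm),\ g\big)\Big|_{s=|x|^2}.
\end{align*}
Since $M_\pm M_\pm^\top=\lambda^2I-\Omega^2$, the function
\begin{align*}
|x_\pm(z,s)|^2=v^\top(\lambda^2I-\Omega^2)^{-1}v
\end{align*}
does not depend on the sign. Hence the zeros of $F_+$ in $K$ and those of $F_-$ in $K$ both correspond, through $x=x_\pm(z,s)$, to the zeros in $N\times Q\times[0,r^2]$ of the single map
\begin{align*}
G(z,s)=\big(g(z,s),\ s-|x_\pm(z,s)|^2\big).
\end{align*}
At such a zero, take local coordinates for $z$ and consider
\begin{align*}
\begin{bmatrix}
I&-\partial_zx_\pm&-\partial_sx_\pm\\
0&\partial_zg&\partial_sg\\
-2x_\pm^\top&0&1
\end{bmatrix}.
\end{align*}
The Schur complement of the last entry is the Jacobian of $(x,z)\mapsto(x-x_\pm(z,|x|^2),g(z,|x|^2))$. The Schur complement of the block $I$ is $DG$. Consequently
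\begin{align*}
\det DF_\pm=\det M_\pm\,\det DG.
\end{align*}
Finally, $M_-=-M_+^\top$, so $\det M_-=(-1)^n\det M_+$. For odd $n$, corresponding zeros of $F_+$ and $F_-$ are thus nondegenerate with opposite signs, and $\ind(F,K)=-\ind(F,K)$.
\end{proof}

\begin{rem}
For a constant matrix $\Omega$, the argument of \cite{coron94,brivadis} uses a reflection along $\ker\Omega$. Here the kernel depends on the state and can change dimension, so a continuous choice of reflection need not exist. The shift by $\pm\lambda x$ takes its place.
\end{rem}

We also use two classical facts. First, if the flow of $F$ exists on $K$ up to time $T$ and $\varphi_t$ has no fixed point on $\partial K$ for $0<t\leq T$, then the fixed point index of $\varphi_T$ in $\inter K$ equals $\ind(-F,K)$ \cite{kras,furi}. Second, the fixed point index of a continuous map $K\to K$ equals its Lefschetz number, which is $\chi(K)$ if the map is homotopic to the identity \cite{granas}.

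\noindent\emph{Proof of Theorem \ref{th:obs}:}
(a) Suppose that $\varphi_T(K)\subset\inter K$. By compactness, the same holds for all times in an interval around $T$. Composing these maps gives $\varphi_t(K)\subset\inter K$ for all large $t$. Hence no point of $\partial K$ is stationary or periodic. By the first fact and Lemma \ref{le:index}, the fixed point index of $\varphi_T$ is zero.

On the other hand, nearest-point projection in $x$ and $w$ defines a retraction $\Pi$ onto $K$. The maps $\Pi\circ\varphi_t$, $0\leq t\leq T$, join the identity of $K$ to $\varphi_T$. By the second fact the index is $\chi(K)=\chi(N)\neq0$, a contradiction.

(b) Let $\mathcal X=\R^n\times N\times W$ and $\mathcal O=\mathcal X\cap\{|x|<r,|w|<r\}$. Suppose that every trajectory in $\mathcal X$ meets $\mathcal O$. Since $\mathcal O$ is relatively open, the time needed to meet it is bounded on compact subsets of $\mathcal X$. Applying this to $\varphi_1(\overline{\mathcal O})$, we find $T_1$ such that every trajectory from $\overline{\mathcal O}$ lies in $\mathcal O$ at some time in $[1,T_1]$. Such trajectories never leave the compact set $\mathcal A=\varphi_{[0,T_1]}(\overline{\mathcal O})$.

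Choose $r'$ such that $|x|<r'$ and $|w|<r'$ on $\mathcal A$, and such that $Q=W\cap\{|w|\leq r'\}$ has an interior point $w_0$. For $K=\{|x|\leq r'\}\times N\times Q$ and some $T>0$, we have $\varphi_T(K)\subset\mathcal A$. Now add $-\eta(w-w_0)$ to $\dot w$. For small $\eta>0$, solutions from $K$ still satisfy $|x(T)|<r'$ and $|w(T)|<r'$. By invariance of $W$, the original velocity has a nonpositive product with every outer normal of $W$. The modified velocity has a negative product, so $w(T)\in\inter W$. The modified loop contradicts (a). \hfill$\blacksquare$

\begin{rem}
Part (a) is not tied to Lipschitz continuity. Let $N$ be a point, and let $(v,\Omega,g)$ range over an upper semicontinuous map of $(z,c)$ with nonempty compact convex values, as in sliding mode control. Such a map has locally Lipschitz approximations in graph \cite{aubin}. If all solutions from $\mathcal K$ ended in its interior at time $T$, the same would hold for a close approximation \cite[\S8]{filippov}, contrary to (a). Some condition on $w$ is needed in the theorem, since the unbounded state $\dot w=1$ is a clock.
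\end{rem}

\section{Sharpness of the Obstruction}
We now show that condition \eqref{eq:euler} is also sufficient. The fields need no longer be isotropic.

\begin{asmp}\label{as:B}
The field $c$ is such that:
\begin{itemize}
\item[B1] $c\in C^2(\R^n;\R)$ has exactly one critical point $p^*$;
\item[B2] the set $\{c\geq c(p)\}$ is compact for every $p\in\R^n$.
\end{itemize}
\end{asmp}

It follows that $p^*$ is the unique maximizer of $c$.

\begin{defn}\label{de:seek}
A family of controllers $(v,\Omega,g)$, indexed by a large parameter $\omega$ and independent of $c$, achieves \emph{semi-global practical source seeking} if, for every $c$ satisfying Assumption \ref{as:B}, there is $w^*\in\R^m$ with the following property. For every compact set of initial states, every $r>0$ and every sufficiently large $\omega$, there is $T$ such that the solutions exist for all $t\geq0$ and satisfy
\begin{align*}
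c(p(t))&\geq c(p(0))-r, & t&\geq0,\\
|p(t)-p^*|+|w(t)-w^*|&\leq r, & t&\geq T.
\end{align*}
\end{defn}

A \emph{kinematic vehicle} is a control system
\begin{align}\label{eq:veh}
\dot p=R\,\mathsf v(u),\qquad \dot R=\omega R\,\mathsf A(u),\qquad u\in U,
\end{align}
where $U$ is a convex subset of a Euclidean space, $\mathsf v$ and $\mathsf A$ are smooth, and $\mathsf A(u)$ is skew-symmetric. Increasing $\omega$ shrinks the turning radius and leaves the speed unchanged. The vehicle is \emph{controllable} if, for $\omega=1$, piecewise constant inputs steer any pose $(p,R)$ to any other. It may have drift, a single input, and a small input set.

\begin{thm}\label{th:iff}
Let $n\geq2$ and $m\geq1$. A family of controllers that satisfies Assumption \ref{as:A} and achieves semi-global practical source seeking exists if and only if $n$ is even or $\chi(N)=0$. Moreover:
\begin{itemize}
\item[(a)] if $n$ is even, a smooth family exists for a kinematic vehicle with constant speed and one input;
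\item[(b)] if $\chi(N)=0$, a smooth family exists for every controllable kinematic vehicle.
\end{itemize}
\end{thm}

\begin{proof}
For necessity, take $c(p)=-|p|^2$ and the cylinder $\{|p|\leq1,\ |w-w^*|\leq1\}$. Definition \ref{de:seek} with $r=1/2$ then contradicts Theorem \ref{th:obs}(a) if $n$ is odd and $\chi(N)\neq0$.

For sufficiency we may take $m=1$, since further states can obey $\dot w_i=-w_i$. As in \cite{scheinker}, the signal will only speed up or slow down a closed maneuver. Put
\begin{gather*}
\eps=1/\omega,\qquad \delta=\omega^{-1/5},\qquad y=\delta\omega\,(c(p)-w),\\
\rho(\xi)=1+\tfrac12\tanh(2\xi).
\end{gather*}
Thus $\frac12\leq\rho\leq\frac32$ and $\rho(\xi)=1+\xi+O(\xi^2)$.

Fix $c$ and a compact set of initial states. Let $\mathcal L$ be a compact superlevel set of $c$ whose interior contains $p^*$ and the initial positions. All estimates below are uniform in the initial state and in large $\omega$, for as long as $p$ stays within distance one of $\mathcal L$. The notation $\asymp$ means that the ratio of two quantities lies between positive constants. In both constructions the speed is $O(1)$, and $\dot w$ is a nonnegative multiple of $c(p)-w$. Hence $w=O(1)$, and $|w-c(p)|$ grows at most at the rate $O(1)$.

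\subsubsection*{Step I (a sufficient estimate)}
It is enough to find times $t_k\to\infty$, with $t_0=O(\delta)$ and $0<t_{k+1}-t_k=O(\delta)$, such that the points $p_k=p(t_k)$ satisfy
\begin{equation}\label{eq:ascent}
\begin{gathered}
p_{k+1}=p_k+h_k\big(B\nabla c(p_k)+O(\delta)\big),\\
h_k\asymp\delta\,(t_{k+1}-t_k),
\end{gathered}
\end{equation}
and $w(t_{k+1})-c(p_{k+1})=O(\delta)$. Here $B$ is a bounded matrix whose symmetric part is uniformly positive definite.

Indeed, \eqref{eq:ascent} and Taylor's formula give
\begin{align*}
c(p_{k+1})-c(p_k)\geq h_k\big(|\nabla c(p_k)|^2/C-C\delta\big).
\end{align*}
Fix a small $\eta>0$. On $\mathcal L\cap\{c\leq c(p^*)-\eta\}$ the gradient is bounded away from zero, so there the right side is at least $h_k/C'$ for small $\delta$. Everywhere, $c(p(t))$ varies by $O(\delta)$ on $[t_k,t_{k+1}]$. By induction, $c(p_k)\geq\min\{c(p_0),c(p^*)-2\eta\}$, which keeps $p_k$ in $\mathcal L$. Moreover $c(p(t))\geq c(p^*)-3\eta$ after a time $O(1/\delta)$. Since $\eta$ is arbitrary, Definition \ref{de:seek} holds with $w^*=c(p^*)$.

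\subsubsection*{Step II (even dimension)}
Let $J$ be the planar rotation by $\pi/2$, and set
\begin{align*}
A=\operatorname{diag}(J,2J,\dots,\tfrac n2J),\quad \mathsf v=e_1+e_3+\dots+e_{n-1}.
\end{align*}
For the vehicle $\dot p=R\mathsf v$, $\dot R=\omega uRA$, use the law
\begin{align*}
u=1/\rho(y),\qquad \dot w=\omega u\,(c(p)-w),\qquad \dot\zeta=0.
\end{align*}
For the analysis, introduce $\theta=\omega\int_0^tu$. Then $R=R(0)e^{\theta A}$,
\begin{align*}
\frac{dp}{d\theta}=\eps\rho(y)R\mathsf v,\qquad
\frac{dy}{d\theta}=-y+\delta\rho(y)\,\nabla c(p)\cdot R\mathsf v.
\end{align*}
As $y(0)=O(\omega)$, we have $y=O(\delta)$ for $\theta\geq2\log\omega$. From then on, the difference
\begin{align*}
\tilde y=y-\delta\,\nabla c(p)\cdot R(I+A)^{-1}\mathsf v
\end{align*}
obeys $d\tilde y/d\theta=-\tilde y+O(\delta^2)$. Thus $\tilde y=O(\delta^2)$ for $\theta\geq3\log\omega$. Define $t_k$ by $\theta(t_k)=3\log\omega+2\pi k$.

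The components of $e^{\theta A}\mathsf v$ are $\cos j\theta$ and $\sin j\theta$ for $1\leq j\leq n/2$. They have zero mean and are orthogonal over a period. Integrating $dp/d\theta$ therefore gives \eqref{eq:ascent} with
\begin{align*}
h_k=\pi\eps\delta,\qquad B=R(0)(I-A)^{-1}R(0)^\top.
\end{align*}
Since $\xi^\top(I-A)^{-1}\xi=|(I-A)^{-1}\xi|^2$, this proves (a).

\subsubsection*{Step III (a maneuver for any controllable vehicle)}
Consider \eqref{eq:veh} with $\omega=1$. In a controllable system every state is normally reachable from itself \cite{sussmann}. That is, there are inputs $u_1,\dots,u_l$ and durations $T_1,\dots,T_l>0$ that steer the pose $(0,I)$ back to itself, and for which the final pose has a surjective derivative with respect to the durations. We call this the \emph{regular loop}; closed loops with controllable variations also underlie the return method \cite{coron92}. Let $b_i$ be the derivative of the final position with respect to $T_i$, and let $\bar q_i$ be the mean position on the $i$th leg. The $b_i$ span $\R^n$, so we can choose numbers $k_{ij}$ with
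\begin{align}\label{eq:kij}
\textstyle\sum_ik_{ij}T_ib_i=e_j/2,\qquad j=1,\dots,n.
\end{align}

For each $j$ and each sign $\varsigma=\pm1$, form a block with three parts. Steer from $(0,I)$ to a pose with position $-\varsigma e_j$, and call the instant of arrival the \emph{mark} of the block. Then steer back to $(0,I)$. Then run the regular loop.

Concatenating the $2n$ blocks gives a piecewise constant input $u^0(\theta)$ of some period $\Theta$, with position $q^0(\theta)$. Let $k^0(\theta)$ equal $\varsigma k_{ij}$ on the $i$th leg of the regular loop in block $(j,\varsigma)$, and zero elsewhere. Choose smooth $\Theta$-periodic functions $u^\delta,k^\delta,a^\delta$ as follows. The functions $u^\delta$ and $k^\delta$ take values in the convex hulls of the values of $u^0$ and $k^0$, and differ from them on a set of measure at most $\delta^2$ per period. The function $k^\delta$ vanishes wherever $k^0$ does. The function $a^\delta\geq0$ is supported within distance $\delta$ of the marks and has integral $2\log\omega$ around each mark.

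With $\rho=\rho(k^\delta(\theta)y)$, the control law is
\begin{align}\label{eq:law}
u=u^\delta(\theta),\qquad \dot w=\frac{\omega}{\rho}\,a^\delta(\theta)\,(c(p)-w).
\end{align}
The phase $\theta$ will be defined in Step IV. A \emph{cycle} is a time interval on which $\dot\theta=\omega/\rho$ and $\theta$ runs from one multiple of $\Theta$ to the next. We claim that a cycle starting at the pose $(p_\circ,R_\circ)$ produces the displacement
\begin{align}\label{eq:cycle}
\eps\delta\big(\nabla c(p_\circ)+O(\delta)\big).
\end{align}
Put $q=\omega R_\circ^\top(p-p_\circ)$, $\tilde R=R_\circ^\top R$ and $\gamma=R_\circ^\top\nabla c(p_\circ)$. Then
\begin{gather*}
\frac{dq}{d\theta}=\rho\tilde R\,\mathsf v(u^\delta),\qquad
\frac{d\tilde R}{d\theta}=\rho\tilde R\,\mathsf A(u^\delta),\\
\frac{dy}{d\theta}=-a^\delta y+\delta\big(\gamma+O(\eps)\big)\cdot\frac{dq}{d\theta}.
\end{gather*}
Since $y=O(\delta\omega)$, passing a mark $\theta_*$ resets $y$ to $O(\delta^2)$. From $\theta_*+\delta$ to the end of the block we thus have
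\begin{align*}
y=\delta\,\gamma\cdot\big(q(\theta)-q(\theta_*)\big)+O(\delta^2).
\end{align*}
Hence $\rho=1+O(\delta)$ on the whole cycle, and Gronwall's inequality gives $q=q^0+O(\delta)$. By the same inequality, replacing $u^\delta$ by $u^0$ and $\rho$ by $1+k^0y$ changes the final value of $q$ by $O(\delta^2)$. After this replacement, the only effect of the feedback is to lengthen the $i$th leg in block $(j,\varsigma)$ by
\begin{align*}
\varsigma k_{ij}\int_{\rm leg}y\,d\theta
=\delta\varsigma k_{ij}T_i\,\gamma\cdot(\bar q_i+\varsigma e_j)+O(\delta^2).
\end{align*}
Every nominal loop starts and ends at $(0,I)$, so the first order variations add. The final value of $q$ is therefore
\begin{align*}
\delta\sum_{i,j,\varsigma}\varsigma k_{ij}T_i\big(\gamma\cdot(\bar q_i+\varsigma e_j)\big)b_i+O(\delta^2).
\end{align*}
The terms with $\bar q_i$ cancel between the two signs. By \eqref{eq:kij}, what remains is $\delta\gamma+O(\delta^2)$, which proves \eqref{eq:cycle}.

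\subsubsection*{Step IV (a clock on $N$)}
Let $\chi(N)=0$ and $d=\dim N$. By Hopf's theorem \cite[\S39]{steenrod}, $N$ carries a smooth vector field $X$ without zeros. There need not be an angle on $N$ that increases along $X$; there is none on $S^3$. Instead we use a real function that is constant on no orbit.

To obtain one, use flow box coordinates and compactness to find smooth $f_1,\dots,f_M$ such that the vectors $(Xf_j,\dots,X^{d+1}f_j)$ span $\R^{d+1}$ at every point. The pairs $(\zeta,\alpha)$ for which these $d+1$ derivatives of $f=\sum\alpha_jf_j$ vanish at $\zeta$ form a manifold of dimension $M-1$. Its projection to $\R^M$ omits some $\alpha$, and the corresponding $f$ is constant on no orbit.

Put $\psi=Xf$. Every forward orbit contains a point where $\psi>0$. Otherwise $f$ would be monotone along the orbit, and thus constant on its limit set, which contains an orbit. By compactness there is $S>0$ such that the integral of $\max\{\psi,0\}$ over orbit segments of duration $S$ has a positive lower bound.

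Let $\psi_\delta>0$ be smooth, equal to $\psi$ where $\psi\geq\delta^2$, and at most $\delta^2$ elsewhere. We complete the law \eqref{eq:law} by
\begin{align*}
\theta=\frac{f(\zeta)}{\delta^4},\qquad
\dot\zeta=\frac{X(\zeta)}{\delta\rho\,\psi_\delta(\zeta)}.
\end{align*}
Then $\dot\theta=\omega/\rho$ wherever $\psi\geq\delta^2$. If $\sigma$ denotes time along the flow of $X$, then $dt=\delta\rho\psi_\delta\,d\sigma$. Define $t_k$ by $\sigma(t_k)=kS$. By the choice of $S$, we have $t_{k+1}-t_k\asymp\delta$.

Within $[t_k,t_{k+1}]$, call a maximal interval on which $\psi>\delta^2$ a \emph{run} if $\psi\geq2\delta^2$ somewhere on it. Since $\psi$ is Lipschitz in $\sigma$, there are $O(\delta^{-2})$ runs. Outside the runs $\psi_\delta\leq2\delta^2$, so the time spent there is $O(\delta^3)$. Each run consists of cycles, of duration $\asymp\eps=\delta^5$, and at most two incomplete cycles. The incomplete cycles thus also take a total time $O(\delta^3)$.

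It follows that the number $n_k$ of cycles satisfies $n_k\asymp\delta^{-4}$. The gradient varies by $O(\delta)$ on $[t_k,t_{k+1}]$. Summing \eqref{eq:cycle} gives \eqref{eq:ascent} with $B=I$ and $h_k=n_k\eps\delta\asymp\delta^2$. Each interval contains a reset of $y$, so $w(t_{k+1})-c(p_{k+1})=O(\delta)$. This proves (b).
\end{proof}

\section{3D Source Seeking without a Clock}
Theorem \ref{th:obs} applies to a swimming cell that senses one concentration and processes it through finitely many chemical species. If their concentrations obey locally Lipschitz kinetics in an invariant box, then in an isotropic field some initial states never lead to the egg. The natural question is how large this failing set is for the strategy that sperm use.

For $\Omega\in\R^3$, let $\widehat\Omega$ be the matrix of $\xi\mapsto\Omega\times\xi$. We take the kinematics of \cite{FJ07,AAT} at unit speed, together with a first order filter as in \cite{AT}:
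\begin{equation}\label{eq:helix}
\begin{gathered}
\dot p=Re_1,\qquad \dot R=\omega R\,\widehat{\Omega(y)},\\
\Omega(y)=\tau(y)e_1+\kappa(y)e_3,\\
y=\omega\,(c(p)-w),\qquad \dot w=ay,
\end{gathered}
\end{equation}
where $a>0$. The path has curvature $\omega\kappa(y)$ and torsion $\omega\tau(y)$. The loop is clock-free, with $m=1$.

\begin{asmp}\label{as:C}
The functions $\kappa,\tau:\R\to(0,\infty)$ are smooth, and the ratio $\lambda=\tau/\kappa$ has derivative $\lambda_y>0$ everywhere.
\end{asmp}

\begin{rem}
Either $\kappa$ or $\tau$ may be constant, so one steering input is enough. The role of the direction of $\Omega$ in helical steering was identified in \cite{crenshaw}, and alignment with the gradient was derived perturbatively in \cite{FJ07,FJ09}. Here $y$ is of order one and the feedback may be arbitrarily strong. The only small parameter is the size $1/\omega$ of the helix.
\end{rem}

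We use $(p,R,y)$ as the state, with Lebesgue measure in $p$ and $y$ and normalized Haar measure in $R$. A bound on $y(0)$ means that the filter is initially adapted up to an error $O(1/\omega)$. Put
\begin{align*}
\nu(y)=\lambda(y)\big/\sqrt{1+\lambda(y)^2},\qquad \nu_0=\nu(0).
\end{align*}
The number $\nu_0$ is the axial speed of the unstimulated helix.

\begin{thm}\label{th:helix}
Let $c\in C^3(\R^3;\R)$ satisfy Assumption \ref{as:B}, let Assumption \ref{as:C} hold, and let $r>0$.
\begin{itemize}
\item[(a)] For every compact set $\mathcal K$ of states $(p,R,y)$ and every $\eta>0$, there are $C,\beta,T,\omega_0>0$ such that the following holds for $\omega\geq\omega_0$. Outside a set of measure at most $Ce^{-\beta\omega}$, every initial state in $\mathcal K$ gives a solution that reaches the ball $|p-p^*|\leq r$ by time $T$. Until it does so,
\begin{align}\label{eq:climb}
c(p(t))\geq c(p(0))+\nu_0\!\int_0^t|\nabla c(p)|\,dt'-\eta.
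\end{align}
\item[(b)] Suppose also that the derivatives of $c$ of orders one to three are bounded on $\R^3$, and that $|\nabla c|$ is bounded away from zero on $|p-p^*|\geq r$. Then, for every sufficiently large $\omega$, almost every solution visits the ball $|p-p^*|<r$ at arbitrarily large times.
\end{itemize}
\end{thm}

\begin{proof}
Let $\eps=1/\omega$ and $s=\omega t$, and let a prime denote $d/ds$. The gradient in the body frame, $\gamma=R^\top\nabla c(p)$, satisfies $\gamma_1=\frac{d}{dt}c(p)$ and
\begin{equation}\label{eq:full}
\begin{aligned}
\gamma'&=\gamma\times\Omega(y)+\eps R^\top\nabla^2c(p)Re_1,\\
y'&=\gamma_1-ay.
\end{aligned}
\end{equation}
We call \eqref{eq:full} with $\eps=0$ the \emph{frozen system}. It describes the motion in a linear field exactly, and it preserves $\ell=|\gamma|$. In components,
\begin{align*}
\gamma_1'=\kappa\gamma_2,\qquad \gamma_2'=\tau\gamma_3-\kappa\gamma_1,\qquad \gamma_3'=-\tau\gamma_2.
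\end{align*}

\subsubsection*{Step I (an exact Lyapunov function)}
By Lancret's classical theorem, the vector $R(\lambda e_1+e_3)$ is constant along a curve with constant $\lambda$. This suggests the function
\begin{align*}
V(\gamma,y)=\lambda(y)\gamma_1+\gamma_3-a\int_0^y\xi\,\lambda_y(\xi)\,d\xi.
\end{align*}
Along the frozen system the terms in $\gamma_2$ cancel, and
\begin{align}\label{eq:Vdot}
V'=\lambda_y(y)\,(\gamma_1-ay)^2\geq0.
\end{align}
If $V$ is constant on a solution, then so are $y$ and $\gamma_1=ay$. Hence $\gamma_2=0$ and $\gamma_3$ is constant, so the solution is an equilibrium. Thus the limit sets of bounded solutions consist of equilibria.

For $\ell>0$, the equilibria are given by
\begin{align*}
\gamma=\pm\ell\,\Omega(y)/|\Omega(y)|,\qquad ay=\pm\ell\,\nu(y).
\end{align*}
We call them \emph{uphill} or \emph{downhill} according to the sign. At an equilibrium, integration by parts gives $V=\gamma_3+a\int_0^y\lambda$. The function $\nu$ is positive and strictly increasing. Therefore every uphill equilibrium satisfies $y>0$ and
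\begin{align}\label{eq:up}
V>0,\qquad \gamma_1>\nu_0|\gamma|.
\end{align}
For each $\ell$ there is exactly one downhill equilibrium. It depends smoothly on $\ell$, with $y=y_d(\ell)<0$, and it satisfies $V<0$.

At the downhill equilibrium, put $\varpi=|\Omega|$ and $e(\ell)=(\kappa,0,-\tau)^\top/\varpi$. Near the curve of these equilibria, $\ell$ and
\begin{align*}
\xi=\big(\gamma\cdot e(\ell),\ \gamma_2,\ y-y_d(\ell)\big)
\end{align*}
are smooth coordinates. The linearization at $\xi=0$ is $\xi'=A(\ell)\xi$, where
\begin{align*}
A(\ell)=\begin{bmatrix}
0&\varpi&0\\
-\varpi&0&-\ell\kappa^2\lambda_y/\varpi\\
\kappa/\varpi&0&-a
\end{bmatrix}.
\end{align*}
Its characteristic polynomial is
\begin{align*}
(\mu^2+\varpi^2)(\mu+a)+\ell\kappa^3\lambda_y/\varpi.
\end{align*}
All real roots are smaller than $-a$, while the three roots sum to $-a$. Hence there is one negative root and a complex pair with positive real part. So $A(\ell)$ is hyperbolic, with an unstable plane.

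\subsubsection*{Step II (climbing)}
Let $\mathcal G\subset\R^3$ be a closed set on which $\nabla c$ and $\nabla^2c$ are bounded and Lipschitz, and $0<\ell_-\leq|\nabla c|\leq\ell_+$. Let $Y>\ell_+/a$. A solution is \emph{admissible} on an interval if $p\in\mathcal G$ and $|y|\leq Y$ there. The bound on $y$ persists as long as $p\in\mathcal G$. For an admissible solution, $(\gamma,y)$ solves the frozen system up to an error $O(\eps)$ and lies in
\begin{align*}
\Sigma=\{\ell_-\leq|\gamma|\leq\ell_+,\ |y|\leq Y\}.
\end{align*}
This set is compact and forward invariant for the frozen system.

We claim that, for small $\eps$, every solution that is admissible on $[0,S]$ and has $V\geq0$ at $s=0$ satisfies
\begin{align}\label{eq:int}
\int_0^S(\gamma_1-\nu_0|\gamma|)\,ds\geq-C,
\end{align}
with $C$ independent of $S$ and $\eps$.

By Step I, a frozen solution starting in $\Sigma\cap\{V\geq0\}$ approaches the compact set of uphill equilibria in $\Sigma$. By \eqref{eq:up}, there is a time $s\geq1$ at which both $V$ and $\int_0^s(\gamma_1-\nu_0|\gamma|)$ are positive. These strict inequalities persist for nearby initial points and small $\eps$. By compactness there is $S_1$ such that, for small $\eps$, every solution that starts with $V\geq0$ and is admissible on $[0,S_1]$ has such a time in $[1,S_1]$. Restart from that time and repeat. The last incomplete interval contributes at least $-2\ell_+S_1$, which proves \eqref{eq:int}.

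\subsubsection*{Step III (few solutions keep $V<0$)}
Fix a bounded set of initial positions. Let $\mathcal B_S$ be the set of initial states with such a position whose solutions are admissible and satisfy $V<0$ on $[0,S]$. We claim that, uniformly in small $\eps$,
\begin{align}\label{eq:meas}
\operatorname{meas}\mathcal B_S\leq Ce^{-\beta_0S}
\end{align}
for some $\beta_0>0$. Let $\mathcal U=\{|\xi|<\varrho\}$ be a neighborhood in $\Sigma$ of the downhill equilibria.

First we compare two admissible solutions that stay in $\mathcal U$ on $[0,S]$. Denote their differences by $\Delta$, and put
\begin{align*}
D^2=|\Delta p|^2+\eps\|\Delta R\|^2,
\end{align*}
with the Frobenius norm. Then $|\Delta\ell|\leq CD$ and $|\Delta y|\leq|\Delta\xi|+CD$. Since $\Delta R\,\widehat\Omega$ is orthogonal to $\Delta R$, the equations $p'=\eps Re_1$ and $R'=R\widehat\Omega$ give
\begin{align*}
(D^2)'\leq C\sqrt\eps\,\big(D^2+|\Delta\xi|^2\big).
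\end{align*}
The frozen vector field vanishes at $\xi=0$ for every $\ell$, and the perturbation in \eqref{eq:full} is $\eps$ times a Lipschitz function of $(p,R)$. Therefore
\begin{align*}
\Delta\xi'=A(\ell)\Delta\xi+O\big((\varrho+\sqrt\eps)(|\Delta\xi|+D)\big),
\end{align*}
where $\ell$ is taken along the first solution, so that $\ell'=O(\eps)$.

By hyperbolicity and a partition of unity, there is a smooth symmetric matrix $P(\ell)$ with $A^\top P+PA\succeq I$ on $[\ell_-,\ell_+]$. Integrating this inequality backward in time shows that $P(\ell)$ is uniformly positive definite on the unstable plane of $A(\ell)$. Following the usual cone argument, let
\begin{align*}
H=\Delta\xi^\top P(\ell)\Delta\xi-D^2.
\end{align*}
Whenever $H>0$ we have $D\leq C|\Delta\xi|$. If $\varrho$ is fixed small enough and $\eps$ is small, it follows that
\begin{align*}
H'\geq\big(1-C(\varrho+\sqrt\eps)\big)|\Delta\xi|^2\geq\beta_0H.
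\end{align*}
As $H$ is bounded above in $\mathcal U$, we obtain $H(0)\leq Ce^{-\beta_0S}$.

Now fix the initial position $p$. The pairs $(R,y)$ with $(\gamma,y)\in\mathcal U$ are parametrized by $\xi$ and an angle of rotation about $\nabla c(p)$, with derivatives bounded uniformly in $p$. Fix the angle and the stable component of $\xi$, which leaves a two-dimensional slice. For two points of this slice, $\Delta\xi$ lies in the unstable plane and $D^2\leq C\eps|\Delta\xi|^2$. Hence $H(0)\geq|\Delta\xi|^2/C$. The points of the slice whose solutions remain admissible and in $\mathcal U$ on $[0,S]$ thus form a set of diameter $O(e^{-\beta_0S/2})$. By Fubini's theorem, the set $\mathcal E_S$ of all such initial states has measure $O(e^{-\beta_0S})$ over any bounded set of positions.

Next, there is $S_0$ such that, for small $\eps$, every solution from $\mathcal B_S$ lies in $\mathcal U$ on $[S_0,S-S_0]$. Otherwise the Arzel\`a--Ascoli theorem would give a frozen solution, defined for all real $s$ and contained in $\Sigma\cap\{V\leq0\}$, that passes through a point outside $\mathcal U$. Both of its limit sets would equal the unique downhill equilibrium with its value of $\ell$. By \eqref{eq:Vdot}, $V$ would be constant, so the solution would be that equilibrium. This is a contradiction.

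Hence, for $S\geq2S_0$, the flow over time $S_0$ maps $\mathcal B_S$ into $\mathcal E_{S-2S_0}$, and it moves positions by at most $\eps S_0$. In the variables $(p,R,y)$ and the time $s$, the system \eqref{eq:helix} has constant divergence $-a$. This map therefore multiplies measure by $e^{-aS_0}$, and \eqref{eq:meas} follows.

\subsubsection*{Step IV (conclusion)}
For (a), let $c_0$ be the minimum of $c$ over the closed unit neighborhood of the initial positions. Since $c$ has no local minimum, we may decrease $\eta$ so that $c(p(0))-\eta>c_0$ on $\mathcal K$. Take the compact set $\mathcal G=\{c\geq c_0,\ |p-p^*|\geq r\}$, and take $Y$ large enough for $\mathcal K$. Put $t_*=\eta/(4\ell_+)$, and discard the set $\mathcal B_{\omega t_*}$. By \eqref{eq:meas}, its measure is at most $Ce^{-\beta_0t_*\omega}$.

Consider any other solution on an interval $[0,t]$ during which $p\in\mathcal G$. Either $t\leq t_*$, or $V\geq0$ at some time in $[0,t_*]$ and \eqref{eq:int} applies from that time on. In both cases, for large $\omega$,
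\begin{align*}
\int_0^t(\gamma_1-\nu_0|\gamma|)\,dt'\geq-2\ell_+t_*-C\eps\geq-\eta.
\end{align*}
This is \eqref{eq:climb}. It keeps $c(p)$ above $c_0$, so the solution can leave $\mathcal G$ only by entering the ball. It must reach the ball by the time
\begin{align}\label{eq:T}
T=\big(c(p^*)-c_0\big)/(\nu_0\ell_-).
\end{align}

For (b), take $\mathcal G=\{|p-p^*|\geq r\}$ and $\ell_+=\sup_{\R^3}|\nabla c|$. Every solution eventually satisfies $|y|\leq Y$. A solution that eventually stays in $\mathcal G$ is therefore admissible from some integer time on. From that time it must have $V<0$, since otherwise \eqref{eq:int} would force $c(p)\to\infty$. By \eqref{eq:meas}, its state at that time lies in a fixed null set. The flow consists of diffeomorphisms, so the corresponding initial states lie in a countable union of null sets.
\end{proof}

\begin{rem}
The filter state is essential for the arrival time. If $v=e_1$ and $\Omega$ is a smooth function of $c(p)$ alone, the flow on $\R^3\times\SO(3)$ preserves measure. The flux into the ball is at most $4\pi r^2$. Hence the states that reach it by time $T$ have measure at most $\frac43\pi r^3+4\pi r^2T$, however fast the body turns. Collecting a fixed positive measure then takes a time of order at least $r^{-2}$, whereas \eqref{eq:T} is $O(r^{-1})$ at a nondegenerate maximum.
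\end{rem}

\section{Examples}
\begin{exmp}
The law of \cite{AT} has $N=S^1$ and $m=1$, and is illustrated there on the isotropic field $c(p)=-\log(1+|p|^2/2)$. By Theorem \ref{th:obs}(a), no clock-free law satisfying Assumption \ref{as:A} achieves semi-global practical convergence of position and controller state on this field. This remains true with six actuators and any finite number of internal states.
\end{exmp}

\begin{exmp}
Suppose that a vehicle in $\R^3$ senses the vertical, or is acted on by gravity and buoyancy. The vertical direction in the body frame, $\zeta=R^\top e_3$, obeys $\dot\zeta=-\Omega\zeta$ and can be included in $z$, with $N=S^2$. Every pair $(x,\zeta)$ comes from a pose, and $\chi(S^2)=2$, so Theorem \ref{th:obs} still applies. A full attitude reference corresponds to $N=\SO(3)$, for which $\chi(N)=0$. Thus an inclinometer does not remove the obstruction, while an inclinometer together with a compass falls outside its scope.
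\end{exmp}

\begin{exmp}
Consider the vehicle with constant roll rate and one yaw input,
\begin{align*}
\mathsf v=e_1,\qquad \mathsf A(u)=\widehat e_1+u\,\widehat e_3,\qquad u\in[\tfrac12,\tfrac32],
\end{align*}
in the field $c(p)=-\sqrt{1+|p|^2}$. The feedback $u=1-\frac12\tanh y$, with $y$ as in \eqref{eq:helix}, satisfies Assumption \ref{as:C}. For a given ball around the source and large $\omega$, Theorem \ref{th:helix}(b) shows that almost every solution keeps returning to the ball. Not every solution does. Indeed, $|w-c(p)|$ is eventually at most $Y/\omega$, so Theorem \ref{th:obs}(b), with $W=\R$ and a large radius, gives a solution that eventually avoids the ball.

This vehicle is controllable. Its Lie algebra projects onto $\mathfrak{so}(3)$, so it contains either all translations or none. In the second case it would generate a compact group, which is impossible because constant inputs give unbounded helices. On $\mathrm{SE}(3)$, an invariant system that generates the whole Lie algebra is controllable \cite{BJKS}. By Theorem \ref{th:iff}(b), a controller with one filter state and one clock achieves semi-global practical source seeking on the same vehicle, with no exceptional initial states.
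\end{exmp}

\section{Conclusion}
We have shown that, for a rigid body with one sensor and a locally Lipschitz controller on $N\times\R^m$ with $m\geq1$, the Euler characteristic of $S^{n-1}\times N$ decides whether semi-global practical source seeking is possible. This explains why the planar law can do without a periodic signal while its spatial extensions use one. We have also shown that a clock-free helical swimmer, under the assumptions of Theorem \ref{th:helix}, misses the source only from an exponentially small or null set of initial states.

The obstruction is proved for isotropic fields. This rules out controllers meant for all unimodal fields, but not one tailored to a known anisotropic field. The controllers of Theorem \ref{th:iff}(b) establish existence and are not tuned for performance. Finally, Theorem \ref{th:helix} concerns reaching the source. Whether almost every helical swimmer also remains near it is left open.

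\end{document}
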